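\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\dis}{\mathrm{dis}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Accuracy Limits of Containment Control with Identical Linear Followers and Band-Limited Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how accurately identical linear followers can be kept in the convex hull of leaders whose motions are only known to have frequencies up to $\Omega<\pi$. Time is discrete, the graph is fixed, and there is no noise. Each follower receives $q$ weighted sums of differences with its neighbors, one for positions and $q-1$ for messages. Suppose one protocol must serve all undirected follower graphs with spectrum in an interval of end-point ratio $\kappa$. Then its worst-case relative root-mean-square error is at least $\eta=\rho^{q\pi/\Omega-1}$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, even if it is time-varying. A time-invariant protocol achieves $4\eta/(1-\eta)^2$. For directed graphs, the same bounds hold for the modal error on connected spectral regions. Three further results concern stable time-invariant protocols on one exactly known directed graph: (1) without messages, the attainable errors are characterized exactly, and they are bounded away from zero if and only if the follower Laplacian has at least three distinct eigenvalues; (2) one message permits arbitrarily small errors on every graph; and (3) for $N$ followers and generic weights, arbitrarily small errors at a prescribed convergence rate are attainable if and only if $q\ge N-1$. All the protocols constructed also contain polynomial leaders of any prescribed degree exactly.
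\end{abstract}

\section{Introduction}

In containment control of multi-agent systems (MASs), a few leaders mark out a moving region, and the followers must enter it by using information from their neighbors \cite{Ji08,Meng10,Cao12}. The main difficulty is the leaders' motion. In continuous time, an unknown bounded velocity can be dominated by a discontinuous term \cite{Cao12}. In discrete time this device loses its exactness, and one usually relies on a model of the leaders. Cheng \emph{et al.} \cite{Cheng16} showed that a controller with $n$ integral terms, the $PI^n$-type algorithm, contains leaders moving along polynomials of degree $n$.

The motivating task in \cite{Cheng16} is to guide robots through a narrow tunnel. The polynomials serve there to interpolate a path which is not itself a polynomial. It is therefore natural to hope that a large $n$, or some better linear controller, keeps the followers as close to the hull as desired for every sufficiently smooth path. For a single follower and a band-limited leader this hope is justified, because oversampled signals can be predicted arbitrarily well. This paper examines it for networks.

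The related results fall into three groups. First, limitations of local feedback are known for families of growing networks, including string instability \cite{Middleton10,Pates18}, loss of coherence \cite{Bamieh12}, and instability of high-order consensus \cite{Tegling22}. Second, optimal convergence rates have been studied for consensus with memory \cite{Sarlette14,Yi21} and for high-order agents \cite{Dai22}. In these works the signal to be agreed upon has a finite-dimensional model. Third, and closest to the present problem, Van Scoy \emph{et al.} \cite{VanScoy16} designed multi-stage estimators which track the average of band-limited inputs when the spectrum lies in a known interval. Each of their agents measures its own input. To our knowledge, none of these works determines the best accuracy for a given bandwidth and a given number of exchanged signals.

Throughout the paper, all followers run the same linear discrete-time protocol on a fixed graph without noise. They interact through $q$ weighted sums of differences. The contributions are as follows.
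\begin{enumerate}
\item When only a connected region containing the spectrum is known, the optimal worst-case modal error lies between $\eta=\rho^{q\pi/\Omega-1}$ and $4\eta/(1-\eta)^2$, where $\rho$ is a conformal invariant of the region (Theorem \ref{thm:law}). The lower bound allows time-varying gains, unlimited memory, and leaders that announce their future positions. For undirected follower graphs the modal error equals the worst-case containment error.
\item On a known directed graph with at least three distinct eigenvalues, an exact condition is given for a stable time-invariant protocol without messages to attain a prescribed error (Theorem \ref{thm:exact}). The resulting positive floor applies to $PI^n$ for all $n$ and all stabilizing gains.
\item On a known directed graph, one message removes the floor (Theorem \ref{thm:one}).
\item If a convergence rate is also prescribed, then time-invariant protocols need exactly $N-2$ messages to remove the floor, for $N\ge2$ followers and generic weights (Theorem \ref{thm:speed}).
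\end{enumerate}

Several ideas are borrowed. The modal decomposition is that of Fax and Murray \cite{Fax04}. Conformal maps were applied to uncertain gains by Khargonekar and Tannenbaum \cite{KT85}. The connection between simultaneous stabilization, omitted values and covering maps appears in \cite{Blondel94,BE13}. The mere existence of a floor in Theorem \ref{thm:exact} is close to the boundary uniqueness theorem for normal functions \cite{LV57}. Theorem \ref{thm:speed} uses a theorem of Cartan \cite{Cartan28}. The two devices behind Theorem \ref{thm:law} are a degree bound for a minor of the closed-loop response (Lemma \ref{lem:lower}) and a network version of complementary filtering (Lemma \ref{lem:blend}).

Section \ref{sec:pre} formulates the problem. Section \ref{sec:bounds} treats graphs known through spectral bounds, and Section \ref{sec:known} treats exactly known graphs. Section \ref{sec:con} concludes. Three approximation lemmas are proved in the Appendix.

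\noindent\textbf{Notations}: $\DD$ is the open unit disc, $\TT$ the unit circle, and $\hat\CC$ the Riemann sphere. For $J\subset\TT$, $|J|$ is its length divided by $2\pi$. The band is $J_\Omega=\{e^{\ii\omega}:|\omega|\le\Omega\}$, always with $0<\Omega<\pi$. A set is \emph{symmetric} if it is invariant under conjugation. A function is \emph{real} if $f(\bar z)=\overline{f(z)}$. The vector of ones is $\one$, the $l$th unit vector is $\ee_l$, and $\|\cdot\|$ is the 2-norm. The symbol $z$ also denotes the unit delay, $zx[k]=x[k-1]$.

\section{Preliminaries \& Problem Formulation}\label{sec:pre}

There are $M$ leaders and $N$ followers. Follower $i$ assigns the weight $\alpha_{ij}\ge0$ to agent $j$. Normalizing factors, such as $1/(1+d_i)$ in \cite{Cheng16}, are absorbed into the weights. Leaders listen to nobody, so the Laplacian is
\begin{equation*}
\begin{bmatrix}0&0\\L_1&L_2\end{bmatrix},\qquad L_2\in\mathbb R^{N\times N}.
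\end{equation*}
The following assumption is always made.
\begin{description}
\item[(A1)] Every follower can be reached from some leader along a directed path.
\end{description}

\begin{lemma}[\cite{Meng10}]
Under (A1), the spectrum of $L_2$ lies in the open right half-plane, and $-L_2^{-1}L_1$ is row stochastic.
\end{lemma}

Let $\Lambda$ be the set of distinct eigenvalues of $L_2$, and let $s$ be their number. By the Perron--Frobenius theorem, $\Lambda$ contains a real point.

The agents move in the plane, which is identified with $\CC$. The followers obey $x_i[k+1]=x_i[k]+u_i[k]$. Let $x_L$ and $x_F$ collect the positions of the leaders and of the followers, and let $co_L[k]$ be the leaders' convex hull. Every entry of $x^*=-L_2^{-1}L_1x_L$ lies in this hull. We call $x^*-x_F$ the tracking error.

Agent $i$ carries a vector $v_i[k]$ with $q$ entries, called channels. The first entry is $x_i[k]$, and the other $q-1$ entries are messages. Follower $i$ receives
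\begin{equation*}
y_i[k]=\sum_j\alpha_{ij}(v_j[k]-v_i[k]).
\end{equation*}

\begin{definition}\label{def:prot}
A \emph{linear protocol} with $q$ channels is given by
\begin{equation*}
v_i[k]=\sum_{l=0}^{k-1}H[k,l]\,y_i[l]
\end{equation*}
for every follower and by $v_j=Gx_j$ for every leader. Here $H[k,l]\in\mathbb R^{q\times q}$, and $G$ is a linear map on trajectories, possibly noncausal, whose first component is the identity. The same $H$ and $G$ are used by all agents and in both coordinates.
\end{definition}

The initial state is thus taken to be zero. Any strictly causal linear follower dynamics can be absorbed into $H$, so the lower bounds below also cover high-order followers.

\begin{definition}\label{def:TI}
The protocol is \emph{time-invariant} if $G=G(z)$ is a vector of real Laurent polynomials and the followers obey
\begin{equation}\label{eq:TI}
A(z)v_i=zB(z)y_i,\quad A(0)=I,\quad A(1)\ee_1=0,
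\end{equation}
with real polynomial matrices $A$ and $B$. It has \emph{type $n$} if, in addition, $G=\ee_1$ and $(1-z)^{n+1}$ divides $A(z)\ee_1$.
\end{definition}

Since $(1-z)x_i=zu_i$, the conditions in \eqref{eq:TI} say that $u_i[k]$ and the next messages are computed causally and without absolute positions. The $PI^n$-type algorithm is the case $q=1$, $A=(1-z)^{n+1}$, $B=\sum_{l=0}^n\kappa_lz^l(1-z)^{n-l}$.

Let $\xi_\omega[k]=e^{\ii\omega k}$. Accuracy is tested on the leaders $x_j=c_j\xi_\omega$ with $|c_j|\le1$ and $|\omega|\le\Omega$.

\begin{definition}
The \emph{containment error} of a protocol on a class $\mathfrak G$ of graphs is
\begin{equation*}
\Er(\mathfrak G)=\liminf_{T\to\infty}\,\sup\Big(\frac1{NT}\sum_{k=0}^{T-1}\sum_{i}\dis(x_i[k],co_L[k])^2\Big)^{\frac12}.
\end{equation*}
The inner sum is over the followers. The supremum is over the graphs in $\mathfrak G$ and the leaders just described. For a single graph we write $\Er$.
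\end{definition}

With $v^*=Gx^*$, the followers receive $(L_2\otimes I)(v^*-v_F)$. Hence
\begin{equation}\label{eq:loop}
v^*-v_F=(I+L_2\otimes H)^{-1}v^*.
\end{equation}
Let $e_{\lambda,\omega}$ be the first component of $(I+\lambda H)^{-1}G\xi_\omega$. The \emph{modal error} on a compact set $\Sigma\subset\CC$ is
\begin{equation*}
\Er_\Sigma=\liminf_{T\to\infty}\sup_{\lambda\in\Sigma,\,|\omega|\le\Omega}\Big(\frac1T\sum_{k=0}^{T-1}|e_{\lambda,\omega}[k]|^2\Big)^{\frac12}.
\end{equation*}

\begin{lemma}\label{lem:link}
Let $0<\underline\lambda<\overline\lambda$. Let $\mathfrak U$ be the class of graphs, of all sizes, with $L_2=L_2^T$ and $\Lambda\subset[\underline\lambda,\overline\lambda]$. Then $\Er(\mathfrak U)=\Er_{[\underline\lambda,\overline\lambda]}$ for every linear protocol.
\end{lemma}
\begin{proof}
The distance to the hull is at most the tracking error, and $\|x^*[0]\|^2\le N$. Diagonalizing \eqref{eq:loop} orthogonally gives ``$\le$''.

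For the converse, let every follower assign the weight $\overline\lambda/(M+N)$ to every other agent, and let all $c_j=1$. Then $L_2\one=\lambda\one$ with $\lambda=\overline\lambda M/(M+N)$, and all other eigenvalues equal $\overline\lambda$. Each follower is at distance $|e_{\lambda,\omega}[k]|$ from the hull. These values of $\lambda$ are dense in the interval, and $e_{\lambda,\omega}[k]$ is a polynomial in $\lambda$.
\end{proof}

For a time-invariant protocol, define
\begin{align*}
Q(z,\lambda)&=\det(A+\lambda zB),\\
E(z,\lambda)&=\ee_1^T(A+\lambda zB)^{-1}AG=P(z,\lambda)/Q(z,\lambda).
\end{align*}
The adjugate formula gives
\begin{equation}\label{eq:PQ}
\begin{gathered}
\deg_\lambda Q\le q,\qquad \deg_\lambda P\le q-1,\\
Q(0,\lambda)=1,\qquad P(z,0)=Q(z,0).
\end{gathered}
\end{equation}
The protocol is \emph{stable on $\Sigma$} if $Q\ne0$ on $\overline\DD\times\Sigma$. On a given graph, it is \emph{stable} if it is stable on $\Lambda$. It has \emph{convergence factor less than $r$} if $Q(z,\lambda)\ne0$ for $|z|\le1/r$ and $\lambda\in\Lambda$; all transients are then $O(r^k)$.

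Under stability, transients decay exponentially and uniformly, and the steady-state tracking error is $E(e^{-\ii\omega},L_2)x^*$. Therefore $\Er_\Sigma=\max_{J_\Omega\times\Sigma}|E|$, and on a given graph
\begin{equation}\label{eq:sandwich}
\max_{z\in J_\Omega}\frac{\|E(z,L_2)\one\|}{\sqrt N}\le\Er\le\max_{z\in J_\Omega}\|E(z,L_2)\|.
\end{equation}
The left inequality comes from coincident leaders. For a stable protocol of type $n$, $E$ has the factor $(1-z)^{n+1}$. Hence the tracking error tends to zero for polynomial leaders of degree at most $n$.

Finally, we introduce the invariant $\rho$. Call $\Sigma$ \emph{admissible} if it is a compact symmetric subset of the open right half-plane with at least three points, one of which is real. Let $X$ be the component of $\hat\CC\setminus\Sigma$ containing $\infty$. Let
\begin{equation*}
\psi:\DD\to X,\qquad\psi(0)=0,\quad\psi'(0)<0,
\end{equation*}
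be the universal covering map. It is unique, and therefore real.

Let $\mathcal I$ be the component of $X\cap(\mathbb R\cup\{\infty\})$ containing $0$. It is an open arc which contains the negative axis and $\infty$. Its inclusion in $X$ has a unique lift $\sigma:\mathcal I\to\DD$ with $\sigma(0)=0$. By uniqueness of lifts, $\sigma$ is real-valued and is the inverse of $\psi|_{(-1,1)}$. Put
\begin{equation*}
\rho=\rho(\Sigma)=\sigma(\infty)\in(0,1).
\end{equation*}
If $\Sigma$ is connected, then $\psi$ is conformal. For the interval $[\underline\lambda,\overline\lambda]$, the Joukowski map gives
\begin{equation}\label{eq:rho}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\overline\lambda/\underline\lambda .
\end{equation}
For a disc $|1-\lambda|\le\varrho<1$, which is the information used by the Riccati design of \cite{Cheng16}, one has $\rho=\varrho$.

\section{Containment Control of MASs with Known Spectral Bounds}\label{sec:bounds}

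The first lemma expresses that the independent components of the leaders' motion must share the available exchanges.

\begin{lemma}\label{lem:lower}
Let $\Sigma\subset\CC$ be compact and $\rho_0\in(0,1)$. Assume that every polynomial $D$ satisfies
\begin{equation}\label{eq:BW}
\max_\Sigma|D|\ge\rho_0^{\deg D}|D(0)|.
\end{equation}
Then every linear protocol with $q$ channels has $\Er_\Sigma\ge\rho_0^{q\pi/\Omega-1}$.
\end{lemma}
\begin{proof}
Fix $T$ and restrict all outputs to the times $0,\dots,T-1$. Then $H$ is a strictly lower triangular matrix of size $qT$, so $\det(I+\lambda H)=1$.

Let $\omega_1,\dots,\omega_d$ be the multiples of $2\pi/T$ in $[-\Omega,\Omega]$. Let $Z$ be the $qT\times d$ matrix with columns $T^{-1/2}G\xi_{\omega_j}$, and let $C$ select the position entries. The columns $T^{-1/2}\xi_{\omega_j}$ of $V=CZ$ are orthonormal. By the Schur complement formula,
\begin{align*}
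D(\lambda)&:=\det\big(V^HC(I+\lambda H)^{-1}Z\big)\\
&\phantom{:}=\det\begin{bmatrix}I+\lambda H&Z\\-V^HC&0\end{bmatrix},
\end{align*}
where $V^H$ is the conjugate transpose of $V$.

Every nonzero term of the last determinant takes $d$ entries from $Z$, and hence only $qT-d$ entries from $I+\lambda H$. Thus $D$ is a polynomial of degree at most $qT-d$, and $D(0)=1$. By \eqref{eq:BW}, $|D(\lambda)|\ge\rho_0^{qT-d}$ for some $\lambda\in\Sigma$.

The $j$th column of the $d\times d$ matrix defining $D$ is $T^{-1/2}V^He_{\lambda,\omega_j}$. Hadamard's inequality therefore gives
\begin{equation*}
\max_jT^{-1/2}\|e_{\lambda,\omega_j}\|\ge|D(\lambda)|^{1/d}\ge\rho_0^{qT/d-1}.
\end{equation*}
Since $d/T\to\Omega/\pi$, the claim follows.
\end{proof}

The next lemma lets $q$ protocols without messages divide the band among themselves. Each follower simulates $q$ virtual positions, moves to a filtered combination of them, and broadcasts their $q-1$ differences.

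\begin{lemma}\label{lem:blend}
Consider $q$ one-channel protocols $(A_l,B_l)$ of type $n$, stable on a compact symmetric set $\Sigma$, with error functions $E_l$. Let $\|f\|_*$ denote $\max_\Sigma|f|$, or else $\|f(L_2)\|$ for a graph with $\Lambda\subset\Sigma$. Assume
\begin{equation*}
\min_l\|E_l(z,\cdot)\|_*<\varepsilon\quad\text{for all }z\in J_\Omega .
\end{equation*}
Then some $q$-channel protocol of type $n$ is stable on $\Sigma$ and satisfies $\|E(z,\cdot)\|_*<\varepsilon$ on $J_\Omega$.
\end{lemma}
\begin{proof}
The sets $\{z\in J_\Omega:\|E_l(z,\cdot)\|_*<\varepsilon\}$ are symmetric and relatively open, and they cover $J_\Omega$. Take a subordinate continuous partition of unity $\theta_1,\dots,\theta_q$ with $\theta_l(\bar z)=\theta_l(z)$. Then $\|\sum_l\theta_lE_l\|_*<\varepsilon$ on $J_\Omega$.

Since $J_\Omega$ is a proper arc, continuous functions on it are uniform limits of polynomials, by Mergelyan's theorem \cite{Rudin87}. Averaging an approximant $p(z)$ with $\overline{p(\bar z)}$ makes it real. We may therefore replace $\theta_2,\dots,\theta_q$ by real polynomials, and $\theta_1$ by $1-\sum_{l\ge2}\theta_l$, without losing the strict inequality.

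Let $R(z)$ have first row $(\theta_1,\dots,\theta_q)$ and $l$th row $(\ee_l-\ee_1)^T$ for $l\ge2$. Then $R\one=\ee_1$. Adding all other columns to the first shows that $\det R=1$, so $R^{-1}$ is polynomial. Put $G=\ee_1$ and
\begin{equation*}
A=R(0)\diag(A_l)R^{-1},\quad B=R(0)\diag(B_l)R^{-1}.
\end{equation*}
Then $A(0)=I$, and $(1-z)^{n+1}$ divides $A$. Moreover, $Q=\prod_l(A_l+\lambda zB_l)$ and
\begin{equation*}
E=\ee_1^TR\,\diag(E_l)R^{-1}\ee_1=\sum_l\theta_lE_l .\qedhere
\end{equation*}
\end{proof}

\begin{thm}\label{thm:law}
Assume $\Sigma$ is admissible and connected. Let $q\ge1$, $\rho=\rho(\Sigma)$ and
\begin{equation*}
\eta=\rho^{\,q\pi/\Omega-1}.
\end{equation*}
\begin{enumerate}
\item Every linear protocol with $q$ channels has $\Er_\Sigma\ge\eta$.
\item For every $n$, some time-invariant protocol of type $n$ with $q$ channels is stable on $\Sigma$ and has $\Er_\Sigma<4\eta/(1-\eta)^2$.
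\end{enumerate}
\end{thm}
\begin{proof}
1) The function $b=(\rho-\psi^{-1})/(1-\rho\psi^{-1})$ maps $X$ conformally onto $\DD$, with $b(\infty)=0$ and $b(0)=\rho$. The maximum principle for $D\,b^{\deg D}$ on $X$ gives \eqref{eq:BW} with $\rho_0=\rho$; this is the Bernstein--Walsh inequality. Now apply Lemma \ref{lem:lower}.

2) Split the band into the sets
\begin{equation*}
J_l=\{e^{\ii\omega}:(l-1)\Omega/q\le|\omega|\le l\Omega/q\},\quad l=1,\dots,q.
\end{equation*}
Each has $|J_l|=\Omega/(q\pi)$. Fix $t\in(\rho\eta,1)$, so that $|J_l|\log(1/t)<\log(1/\rho)$. By Lemma \ref{lem:channel} in the Appendix, there is a one-channel protocol of type $n$, stable on $\Sigma$, whose error at each $z\in J_l$ has the form
\begin{equation*}
E_l(z,\lambda)=f_\lambda(\zeta):=\frac{\psi(\zeta)}{\psi(\zeta)-\lambda}\quad\text{with }|\zeta|<t.
\end{equation*}
For $\lambda\in\Sigma$, the function $f_\lambda$ is holomorphic and univalent on $\DD$, with $f_\lambda(0)=0$ and $f_\lambda(\rho)=1$. Koebe's growth theorem \cite{Duren83} states that
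\begin{equation*}
\frac{|\zeta|}{(1+|\zeta|)^2}\le\frac{|f_\lambda(\zeta)|}{|f_\lambda'(0)|}\le\frac{|\zeta|}{(1-|\zeta|)^2}.
\end{equation*}
The left inequality at $\zeta=\rho$ gives $|f_\lambda'(0)|\le4/\rho$. Hence $|E_l|\le4t/(\rho(1-t)^2)$ on $J_l\times\Sigma$. As $t\downarrow\rho\eta$, this bound tends to $4\eta/(1-\rho\eta)^2<4\eta/(1-\eta)^2$. Lemma \ref{lem:blend} completes the proof.
\end{proof}

\begin{coro}\label{cor:q}
On the class $\mathfrak U$ of Lemma \ref{lem:link}, both bounds of Theorem \ref{thm:law} hold for the containment error, with $\rho$ given by \eqref{eq:rho}. In particular, let $\varepsilon\in(0,1)$. A linear protocol with $\Er(\mathfrak U)\le\varepsilon$ must have
\begin{equation*}
q\ge\frac\Omega\pi\Big(1+\frac{\log(1/\varepsilon)}{\log(1/\rho)}\Big).
\end{equation*}
The same inequality with $6/\varepsilon$ in place of $1/\varepsilon$ is sufficient for such a protocol to exist.
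\end{coro}
\begin{proof}
Use Lemma \ref{lem:link}, and note that $4\eta/(1-\eta)^2\le6\eta$ for $\eta\le1/6$.
\end{proof}

\begin{remark}
For large $\kappa$ and small $\varepsilon$, about $\frac{\Omega}{2\pi}\sqrt\kappa\log(1/\varepsilon)$ channels are needed. The requirement of type $n$ does not affect the bounds. The upper bound controls the tracking error, which is linear in $x_L$. By Parseval's identity, it therefore extends to any sum of oscillations in the band plus a polynomial of degree $n$. For a diagonalizable nonsymmetric $L_2$ with $\Lambda\subset\Sigma$, \eqref{eq:sandwich} bounds $\Er$ by $\Er_\Sigma$ times the condition number of the eigenvector matrix.
\end{remark}

Lemma \ref{lem:lower} also restricts time-varying protocols on a single graph, once their sensitivity is bounded.

\begin{coro}\label{cor:bode}
Fix a graph with $s$ distinct eigenvalues. There is $c>0$, depending only on $\Lambda$, with the following property. If a linear protocol with $q=1$ satisfies $\|(I+\lambda H)^{-1}\|\le K$ for all $\lambda\in\Lambda$ and on all finite horizons, then
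\begin{equation*}
\Er_\Lambda\ge\tfrac12(c/K)^{(\pi/\Omega-1)/s}.
\end{equation*}
\end{coro}
\begin{proof}
For $\lambda_i\in\Lambda$ put $S_i=(I+\lambda_iH)^{-1}$. Since $\det S_i=1$, we have $K\ge1$ and $\|I-S_i\|\le2K$. The identity
\begin{equation*}
(I+\lambda H)^{-1}=\big(I+(\lambda/\lambda_i-1)(I-S_i)\big)^{-1}S_i
\end{equation*}
gives $\|e_{\lambda,\omega}\|\le2\|e_{\lambda_i,\omega}\|$ whenever $|1-\lambda/\lambda_i|\le1/(4K)$.

Let $\chi(\lambda)=\prod_{i=1}^s(1-\lambda/\lambda_i)$. Its roots are simple, so $|\chi(\lambda)|\ge4c\min_i|1-\lambda/\lambda_i|$ on $\CC$ for some $c\in(0,1)$. Hence $\Sigma=\{|\chi|\le c/K\}$ satisfies $\Er_\Sigma\le2\Er_\Lambda$. The maximum principle for $D^s/\chi^{\deg D}$ on $\hat\CC\setminus\Sigma$ gives \eqref{eq:BW} with $\rho_0=(c/K)^{1/s}$. Apply Lemma \ref{lem:lower}.
\end{proof}

For $s=1$ this is, up to constants, the familiar consequence of the Bode integral \cite{Sung88}. In a network, the lower bound on the sensitivity peak is raised to the power $s$.

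\medskip
\noindent\textbf{Numerical Example:} Let the spectrum be known to lie in $[0.01,1]$, so that $\rho=9/11$. Let the leaders' oscillations have periods of at least twenty samples, so that $\Omega=\pi/10$. Corollary \ref{cor:q} gives the following bounds on the optimal error, relative to the leaders' amplitude.
\begin{center}
\begin{tabular}{c|cccc}
\hline\hline
messages $q-1$&0&1&2&3\\\hline
lower bound&0.164&0.022&0.0029&0.00039\\
upper bound&0.95&0.093&0.012&0.0016\\
\hline\hline
\end{tabular}
\end{center}
Thus no choice of $n$ or of time-varying gains lets a $PI^n$-type algorithm guarantee an error of $16\%$ on this class, whereas two messages guarantee $1.2\%$.

\section{Extensions to MASs with Exactly Known Topologies}\label{sec:known}

In this section one directed graph is fixed, and the protocol may be designed for it. A polynomial can vanish on the finite set $\Lambda$, so \eqref{eq:BW} fails there. The answer for time-invariant protocols now depends sharply on the number of messages.

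\subsection{Followers without Messages}

For $q=1$, define the \emph{critical gain} $\gamma=-A/(zB)$. Then
\begin{equation}\label{eq:gamma}
E(z,\lambda)=\frac{\gamma(z)}{\gamma(z)-\lambda},
\end{equation}
and in steady state $x_F=(\gamma I-L_2)^{-1}L_1x_L$. For $w\in\hat\CC\setminus\Lambda$ put
\begin{equation*}
\Phi(w)=\max_{|c_j|\le1}\frac{\dis\big((wI-L_2)^{-1}L_1c,\ co\{c_1,\dots,c_M\}^N\big)}{\sqrt N}.
\end{equation*}
A stable protocol has $\Er=\max_{J_\Omega}\Phi\circ\gamma$.

The function $\Phi$ is continuous, with $\Phi(\bar w)=\Phi(w)$ and $\Phi(\infty)=1$. It is subharmonic, because it is a maximum of convex functions of holomorphic maps. The argument for \eqref{eq:sandwich} shows that $\Phi(w)/|w|$ lies between two positive constants near $w=0$.

Assume $s\ge3$, and let $\psi$ and $\rho$ belong to $\Sigma=\Lambda$. For $0<\varepsilon<1$, let $U_\varepsilon$ be the component of $\{\zeta\in\DD:\Phi(\psi(\zeta))<\varepsilon\}$ containing $0$. Note that $\rho\notin U_\varepsilon$. For a closed Jordan domain $\mathcal K\subset\DD$, let $u_{\mathcal K}$ be its harmonic measure. This is the continuous function on $\overline\DD$ which equals $1$ on $\mathcal K$, equals $0$ on $\TT$, and is harmonic in between. Define
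\begin{equation*}
\mu(\varepsilon)=\sup_{\mathcal K\subset U_\varepsilon}u_{\mathcal K}(\rho).
\end{equation*}
This number depends only on the graph and on $\varepsilon$.

\begin{thm}\label{thm:exact}
Consider stable time-invariant protocols with $q=1$, and let $\Er^*(\Omega)$ be the infimum of their containment errors.
\begin{enumerate}
\item If $s\le2$, then $\Er^*(\Omega)=0$.
\item If $s\ge3$ and $0<\varepsilon<1$, then such a protocol with $\Er<\varepsilon$ exists if and only if
\begin{equation*}
\Omega<\pi\mu(\varepsilon).
\end{equation*}
In that case it can be chosen of any type $n$.
\item If $s\ge3$, there are $c,c'>0$, depending only on the graph, such that $\Er^*(\Omega)\ge c\rho^{\pi/\Omega}$ for all $\Omega$, and $\Er^*(\Omega)\le c'\rho^{\pi/\Omega}$ for all sufficiently small $\Omega$.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 is the case $q=1$ of the first part of Theorem \ref{thm:speed}, which is proved independently below.

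2) By the maximum principle, $U_\varepsilon$ contains the interior of each Jordan curve lying in it. It is thus simply connected. It is also symmetric, so it has a real Riemann map from $\DD$. Hence $U_\varepsilon\cap\mathbb R$ is an interval, and $U_\varepsilon$ is exhausted by symmetric closed Jordan domains. Since $u_{\mathcal K}$ increases with $\mathcal K$, these domains suffice to compute $\mu(\varepsilon)$.

First, necessity is proved. By stability, $A$ and $zB$ have no common zero in $\overline\DD$, and $\gamma$ omits $\Lambda$ on a slightly larger disc. By \eqref{eq:TI}, $\gamma(0)=\infty$ and $\gamma(1)=0$. Lift $\gamma$ to a holomorphic map $g$ into $\DD$ with $\psi\circ g=\gamma$ and $g(0)=\rho$. Since $\gamma$ is real, it maps $[0,1]$ into $\mathcal I$. Thus $g=\sigma\circ\gamma$ on $[0,1]$, and $g(1)=0$.

If $\Er<\varepsilon$, the compact connected set $g(J_\Omega)$ therefore lies in $U_\varepsilon$, and so in some $\mathcal K\subset U_\varepsilon$. The function $u_{\mathcal K}\circ g$ is positive and superharmonic, and it equals $1$ on $J_\Omega$. Consequently,
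\begin{equation*}
\mu(\varepsilon)\ge u_{\mathcal K}(\rho)\ge\frac1{2\pi}\int_{-\pi}^{\pi}u_{\mathcal K}(g(e^{\ii\omega}))\,d\omega>\frac\Omega\pi .
\end{equation*}

Next, sufficiency is proved. Choose a symmetric $\mathcal K\subset U_\varepsilon$ with $a:=u_{\mathcal K}(\rho)>\Omega/\pi$. Then $a<1$. Let $F$ map an annulus $\{t<|v|<1\}$ conformally onto $\DD\setminus\mathcal K$, with the inner circle corresponding to $\partial\mathcal K$. Then $u_{\mathcal K}(F(v))=\log|v|/\log t$. After a rotation, $F(t^a)=\rho$. This normalization determines $F$, so $F$ is real.

Choose $\nu\in(0,1)$ so small that $\{u_{\mathcal K}>1-\nu\}\subset U_\varepsilon$. Take $h$ from Lemma \ref{lem:h} with $J=J_\Omega$, and put $g=F(t^h)$. This is a real holomorphic map from a neighborhood of $\overline\DD$ into $\DD$. It satisfies $g(0)=\rho$ and $g(J_\Omega)\subset U_\varepsilon$. The real segment from $0$ to $g(1)$ also lies in $U_\varepsilon$. Lemma \ref{lem:real}, applied to $\psi\circ g$ and $W=\psi(U_\varepsilon)$, gives a stable protocol of type $n$ with $\Er<\varepsilon$.

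3) Near $0$, $\Phi(\psi(\zeta))$ is comparable to $|\zeta|$. Thus there are $c_1,c_2,\varepsilon_0>0$, with $c_2\varepsilon_0<\rho$, such that
\begin{equation*}
\{|\zeta|\le c_1\varepsilon\}\subset U_\varepsilon\subset\{|\zeta|\le c_2\varepsilon\}\quad\text{for }\varepsilon\le\varepsilon_0 .
\end{equation*}
The disc $\{|\zeta|\le t\}$ has harmonic measure $\log\rho/\log t$ at $\rho>t$. By part 2, an error below $\varepsilon\le\varepsilon_0$ is attainable if $c_1\varepsilon>\rho^{\pi/\Omega}$, and only if $c_2\varepsilon>\rho^{\pi/\Omega}$. Take $c=\min\{\varepsilon_0,1/c_2\}$ and $c'=1/c_1$.
\end{proof}

\begin{remark}
Unlike the usual waterbed bounds, this floor needs no assumption on the response outside the band. It is already present for three followers which listen to one leader with three different weights.
\end{remark}

\subsection{Followers with One Message}

The preceding proof uses the connectedness of the band. A critical gain can in fact be small on almost all of $\TT$, provided narrow gaps are tolerated. A second channel can fill these gaps.

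\begin{thm}\label{thm:one}
For every graph satisfying (A1), every $\Omega<\pi$, every $\varepsilon>0$ and every $n$, there is a stable time-invariant protocol of type $n$ with $q=2$ and $\Er<\varepsilon$.
\end{thm}
\begin{proof}
Let $\Sigma\supset\Lambda$ be finite and admissible. Choose $\delta>0$ such that the closure of $W=\{|w|<2\delta\}$ misses $\Sigma$, and $\|w(wI-L_2)^{-1}\|<\varepsilon$ on $W$. Choose $t\in(0,1)$ with $\psi(\{|\zeta|<t\})\subset W$. Then choose $\beta\in(0,1)$ with $\beta\log(1/t)<\log(1/\rho)$.

Let $f$ be the universal covering map from $\DD$ onto $\DD\setminus\{\delta/\lambda:\lambda\in\Sigma\}$ with $f(0)=0$ and $f'(0)>0$. It is real. We recall why it is an inner function. Being bounded and nonconstant, it has radial limits almost everywhere, and it takes any given limit only on a null set \cite{Rudin87}. No radial limit lies in the covered domain. Otherwise the end of that radius would stay in a single relatively compact sheet over a small disc. Hence almost all radial limits have modulus one.

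It follows that, for $\tau<1$ close to $1$, the function $\gamma_0(z)=\delta/f(\tau z)$ maps a symmetric open subset of $\TT$ of measure greater than $1-\beta$ into $W$. Inside this subset choose a closed symmetric set $J_1$ with $|J_1|>1-\beta$ and $1\notin J_1$. The function $\gamma_0$ omits $\Sigma$, and $\gamma_0(0)=\infty$. Lemma \ref{lem:real} gives a stable one-channel protocol of type $n$ whose critical gain $\gamma_1$ maps $J_1$ into $W$.

The set $J_2=\{z\in\TT:\gamma_1(z)\notin W\}$ is closed and symmetric, and $|J_2|<\beta$. Lemma \ref{lem:channel} gives a second such protocol with $\gamma_2(J_2)\subset W$. By \eqref{eq:gamma}, $\min_{l=1,2}\|E_l(z,L_2)\|<\varepsilon$ on $\TT$. The claim follows from Lemma \ref{lem:blend} and \eqref{eq:sandwich}.
\end{proof}

\subsection{Containment Control with a Prescribed Convergence Rate}

The protocols of Theorem \ref{thm:one} may converge slowly. The next theorem shows that this is unavoidable for generic weights, unless the number of channels is almost the size of the network. Its proof uses the following result.

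\begin{lemma}[Cartan \cite{Cartan28}; see also {\cite[Ch.~VIII]{Lang87}}]\label{lem:cartan}
Consider a sequence of $N$-tuples of zero-free holomorphic functions on an open disc, each satisfying $f_1+\dots+f_N=0$. Call a set $S$ of indices a C-class if, for some $k\in S$, the ratios $f_j/f_k$ $(j\in S)$ are locally uniformly bounded along the sequence, and $\sum_{j\in S}f_j/f_k\to0$ locally uniformly. Then, along some subsequence, either $\{1,\dots,N\}$ is a C-class, or there are two disjoint C-classes.
\end{lemma}

\begin{thm}\label{thm:speed}
Let $r\in(0,1)$. Consider time-invariant protocols with $q\ge1$ channels and convergence factor less than $r$.
\begin{enumerate}
\item If $q\ge s-1$, then for every $\varepsilon>0$ and every $n$ there is such a protocol of type $n$ with $\Er<\varepsilon$.
\item Fix any edge set satisfying (A1). Let the positive weights lie outside a certain proper algebraic set, which does not depend on $q$, $r$ or $\Omega$. If $q\le N-2$, then there is $\varepsilon>0$ such that no such protocol has $\Er<\varepsilon$.
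\end{enumerate}
Hence, for these generic weights, arbitrarily small errors are attainable if and only if $q\ge N-1$.
\end{thm}
\begin{proof}
1) Add positive numbers to $\Lambda$ until it has exactly $q+1$ points. For $h\in\CC$, let $\sum_{l=0}^q\beta_l(h)\lambda^l$ interpolate the principal power $\lambda^h$ at these points. The $\beta_l$ are real entire functions. The interpolant equals $1$ at $h=0$ and equals $\lambda$ at $h=1$.

By Mergelyan's theorem, there is a real polynomial $p$ with $p(1)=1$ which is as close to $z^{-q}$ on $J_\Omega$ as desired. Put $h(z)=1-(1-z^qp(z))^{n+1}$. Then $h$ is close to $1$ on $J_\Omega$, $z^q$ divides $h$, and $(1-z)^{n+1}$ divides $h-1$. Therefore
\begin{equation*}
\beta_0\circ h=(1-z)^{n+1}f_0,\qquad\beta_l\circ h=z^lf_l\quad(1\le l\le q),
\end{equation*}
with real entire functions $f_l$ and $f_0(0)=1$. Replace each $f_l$ by a Taylor polynomial of high degree. Use $G=\ee_1$ and the protocol
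\begin{align*}
(1-z)^{n+1}f_0\,x_i&=\sum_{l=1}^qzf_l\,y_i^{(l)},\\
v_i^{(l+1)}&=-zy_i^{(l)}\qquad(1\le l<q),
\end{align*}
where superscripts index the channels. In the mode $\lambda$, one has $y^{(l+1)}=z\lambda y^{(l)}$. Eliminating the messages gives
\begin{equation*}
Q=(1-z)^{n+1}f_0+\sum_{l=1}^qf_l\,(z\lambda)^l,\qquad E=\frac{Q(z,0)}{Q(z,\lambda)}.
\end{equation*}
For $\lambda\in\Lambda$, $Q(z,\lambda)$ approximates $\lambda^{h(z)}$ uniformly on $|z|\le1/r$, so it has no zero there. For $z\in J_\Omega$, the coefficients of $Q(z,\cdot)$ are close to those of the polynomial $\lambda$. Thus $Q(z,L_2)$ is close to the invertible matrix $L_2$, and $Q(z,0)$ is close to $0$. Choosing first $p$ and then the Taylor degree, we obtain $\Er<\varepsilon$ from \eqref{eq:sandwich}.

2) Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $L_2$. We require that
\begin{itemize}
\item[(a)] they are distinct;
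\item[(b)] no nonempty proper subfamily of the numbers $b_i=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}$ sums to zero;
\item[(c)] the pair $(L_2,\one)$ is controllable.
\end{itemize}

First, it is shown that these conditions are generic. Let $\Delta=\prod_{i<j}(\lambda_i-\lambda_j)^2$. Conditions (a) and (b) say that
\begin{equation*}
\Delta\prod_{\emptyset\ne S\subsetneq\{1,\dots,N\}}\Big(\Delta\sum_{i\in S}b_i\Big)\ne0 .
\end{equation*}
The left side is a symmetric polynomial in the eigenvalues, and so a polynomial in the weights. As a function of the eigenvalues it is not identically zero, because $\sum_{i\in S}b_i$ has a pole along $\lambda_i=\lambda_j$ when $i\in S$ and $j\notin S$. Condition (c) is also the nonvanishing of a polynomial in the weights.

To see that neither polynomial in the weights is zero, set all weights to zero outside a spanning forest rooted at the leaders. Let $w_i$ be the weight of the edge entering follower $i$. After reordering, $L_2$ is triangular with the freely chosen eigenvalues $w_i$, which settles (a) and (b). The $i$th entry of $(\zeta I+L_2)^{-1}L_2\one$ is the product of $w_j/(\zeta+w_j)$ along the path to $i$. For distinct positive weights, the pole $-w_i$ occurs exactly in the entries of $i$ and its descendants. The entries are then linearly independent, which gives (c).

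Next, assume (a)--(c), and suppose that a sequence of protocols with $q\le N-2$ has $\Er\to0$. By (c), no left eigenvector of $L_2$ annihilates $\one$. So \eqref{eq:sandwich} gives $E(z,\lambda_i)\to0$ on $J_\Omega$ for every $i$.

The functions $Q_i=Q(\cdot,\lambda_i)$ have no zeros in $|z|<1/r$, and $Q_i(0)=1$. The coefficient of $\lambda^{N-1}$ in the Lagrange formula for $Q(z,\cdot)$ vanishes, so
\begin{equation*}
\sum_{i=1}^Nb_iQ_i=0 .
\end{equation*}
Apply Lemma \ref{lem:cartan} to the functions $b_iQ_i$. Evaluation at $z=0$ shows that every C-class $S$ has $\sum_{i\in S}b_i=0$. By (b), no proper subset is a C-class. Hence, along a subsequence and for some $k$, all ratios $Q_i/Q_k$ are locally uniformly bounded in $|z|<1/r$.

Let $a_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ be the Lagrange weights at $\lambda=0$. Interpolating both $Q$ and $P$, and using \eqref{eq:PQ}, we get
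\begin{equation*}
\frac{Q(z,0)}{Q_k(z)}=\sum_ia_i\frac{Q_i(z)}{Q_k(z)}=\sum_ia_iE(z,\lambda_i)\frac{Q_i(z)}{Q_k(z)}.
\end{equation*}
By the first equality and Montel's theorem, a further subsequence of the left side converges locally uniformly in $|z|<1/r$. The limit equals $1$ at $z=0$. By the second equality, it vanishes on the arc $J_\Omega$, which lies inside this disc. This contradicts the identity theorem.

The last assertion follows because $s\le N$.
\end{proof}

\begin{remark}
Theorem \ref{thm:one} and the first part of Theorem \ref{thm:speed} need exact knowledge of the spectrum. If a real eigenvalue is only known to lie in an interval, however short, Theorem \ref{thm:law} restores a positive floor on the modal error for every $q$.
\end{remark}

\section{Conclusions}\label{sec:con}

For identical linear followers in discrete time, the accuracy with which band-limited leaders can be contained depends on the number of exchanged signals, and additional integrators do not change the limits. When a connected spectral region is given, the optimal modal error is $\rho^{q\pi/\Omega-1}$ within a factor that tends to four as this quantity tends to zero. On a known graph with at least three distinct eigenvalues, time-invariant protocols without messages have an exactly characterized positive floor. One message removes it, but for generic weights $N-2$ messages are needed to remove it at a prescribed convergence rate.

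The constructions give no bound on the controller order or on noise amplification, and nonlinear or individually tuned followers are not covered. The best constant in Theorem \ref{thm:law} remains open. So does the existence of a floor for time-varying protocols without messages on a known graph, when no sensitivity bound is imposed.

\appendices
\section{}

\begin{lemma}\label{lem:h}
Let $J\subset\TT$ be closed and symmetric, $|J|<a<1$ and $0<\nu<1$. There is a real polynomial $h$ with $h(0)=a$, $0<\Re h<1$ on $\overline\DD$, and $\Re h>1-\nu$ on $J$.
\end{lemma}
\begin{proof}
Choose a continuous function $f:\TT\to[0,1]$ which is invariant under conjugation, equals $1$ on $J$, and has mean $a$. The function $(1-\nu)f+\nu a$ has mean $a$, takes values in $(0,1)$, and exceeds $1-\nu$ on $J$. Its Fej\'er means of high order have the same properties. Such a mean is a cosine polynomial, so it equals $\Re h$ on $\TT$ for a real polynomial $h$ with $h(0)=a$. The maximum principle gives the bounds on $\overline\DD$.
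\end{proof}

\begin{lemma}\label{lem:real}
Let $\Sigma$ be admissible. Let $\gamma_0$ be a real holomorphic map from a neighborhood of $\overline\DD$ into $X$, with $\gamma_0(0)=\infty$. Let $J\subset\TT$ be closed, and let $W\subset X$ be an open set containing $\gamma_0(J)$. If $1\in J$, assume also that $W$ contains the subarc of $\mathcal I$ from $0$ to $\gamma_0(1)$. Then, for every $n$, there is a one-channel protocol of type $n$ which is stable on $\Sigma$ and whose critical gain maps $J$ into $W$.
\end{lemma}
\begin{proof}
Take a real $\lambda_0\in\Sigma$, and put $m(w)=w/(w-\lambda_0)$ and $S=m\circ\gamma_0$. Then $S$ is real and holomorphic near $\overline\DD$, with $S(0)=1$. Since $\gamma_0([0,1])\subset\mathcal I$, the real segment $\Gamma$ from $0$ to $S(1)$ lies in $m(\mathcal I)\subset m(X)$. If $1\in J$, it also lies in $m(W)$.

For $\delta,\tau>0$ define
\begin{equation*}
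p(z)=z\Big(\frac{\delta}{1+\delta-z}\Big)^{\tau},\qquad\tilde S=S\,(1-p)^{n+1}.
\end{equation*}
On $\overline\DD$, the power in $p$ has modulus at most $1$ and argument between $\pm\tau\pi/2$. Thus $p(z)$ is within $|z-1|+\tau\pi/2$ of $[0,1]$, for every $\delta$.

Let $\nu>0$. We can choose $\tau$ and a neighborhood $\mathcal O$ of $1$ such that $\tilde S(\mathcal O\cap\overline\DD)$ lies within $\nu$ of $\Gamma$ for every $\delta$. If $1\notin J$, take $\mathcal O$ disjoint from $J$. As $\delta\to0$, $p\to0$ uniformly on $\overline\DD\setminus\mathcal O$. Fix $\delta$ such that $|\tilde S-S|<\nu$ there. For small $\nu$, compactness now gives
\begin{equation}\label{eq:incl}
\tilde S(\overline\DD)\subset m(X),\qquad\tilde S(J)\subset m(W).
\end{equation}

Since $p(0)=0$ and $p(1)=1$, we have $\tilde S=(1-z)^{n+1}f$, where $f$ is real and holomorphic near $\overline\DD$ and $f(0)=1$. Replacing $f$ by a Taylor polynomial of high degree gives a polynomial $A$ which also satisfies \eqref{eq:incl}. Put $B=(1-A)/(\lambda_0z)$. The critical gain of $(A,B)$ is $m^{-1}\circ A$. Moreover, $A+\lambda zB$ vanishes only where $A=m(\lambda)$. For $\lambda\in\Sigma$ this does not happen on $\overline\DD$.
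\end{proof}

\begin{lemma}\label{lem:channel}
Let $\Sigma$ be admissible and $t\in(0,1)$. Let $J\subset\TT$ be closed and symmetric, with $|J|<1$ and $|J|\log(1/t)<\log(1/\rho)$. Then, for every $n$, there is a one-channel protocol of type $n$ which is stable on $\Sigma$ and whose critical gain maps $J$ into $W=\psi(\{|\zeta|<t\})$.
\end{lemma}
\begin{proof}
Choose $a\in(|J|,1)$ and $\nu\in(0,1)$ such that $a\log(1/t)<(1-\nu)\log(1/\rho)$. Take $h$ from Lemma \ref{lem:h}, and put $g=\rho^{h/a}$. Then $g$ is real, $g(0)=\rho$, $|g|<1$ on $\overline\DD$, and $|g|<t$ on $J$. If $1\in J$, then $\psi([0,g(1)])\subset W$. Apply Lemma \ref{lem:real} to $\gamma_0=\psi\circ g$.
\end{proof}

\end{document}
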